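# The Optimal Cold-Start Regret of Two-Sided Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that pairs $d$ items of one kind with $d$ items of another has $d^2$ products to test, often in too few periods to try each item once. Bayati, Cao and Chen proposed to subsample the low-rank reward matrix and filter what remains. We determine, up to logarithms, the smallest Bayesian regret of any policy when the latent features are drawn independently from known distributions. For features with bounded densities, the optimal regret over $T$ periods is $\min_m\{m+T\psi(m;d)\}$, where $\psi$ is their subsampling cost. For unit-length embeddings this formula fails by a polynomial factor, because the learner faces a noisy birthday problem. At rank $k+1\ge4$, the optimal regret is then $T^{k^2/(k^2+4k-4)}$ for ultra-short horizons, $T^{k/(k+2)}d^{-2(k-2)/(k^2+2k)}$ for short horizons, and $d^{1+2/k}$ for long horizons. In the middle regime, a larger catalog lowers the regret. These rates are a special case of a formula in two geometric exponents.

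## 1. Introduction

Many products tested online are pairs, such as a headline with an image, or an audience with a group of creators. A catalog may be replaced before each component has been shown once, so that the whole cost of the experiment is a cold-start cost.

Bayati, Cao and Chen (2022), henceforth BCC, model the mean rewards as a $d\times d$ matrix of rank $r$. Their policy draws an $m\times m$ submatrix, filters it with a low-rank estimate, and runs UCB on the surviving entries. They bound its regret through two quantities. The *subsampling cost* $\psi(m;d)$ is the reward lost by restricting to the submatrix. The *shrinkage rate* $\zeta$ says that about a fraction $h^\zeta$ of the entries lie within $h$ of the best.

Their analysis gives upper bounds only. It leaves open how much a two-sided structure can shorten the cold start, how large the submatrix should be, and whether $\psi$ and $\zeta$ determine the cost. We answer these questions for randomly generated latent features. Two examples turn out to behave differently.

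**Example 1 (Quality features).** Each headline and each image has $r$ attributes, and more of each is better. The feature vectors are uniform on $[0,r^{-1/2}]^r$, and rewards are inner products. Up to scale, this is the running example of BCC.

**Example 2 (Taste embeddings).** Each audience and each creator has a unit vector in $\mathbb R^r$, $r\ge4$, and rewards are cosine similarities. On each side, the vectors have a density on the sphere that is bounded above and away from zero. No item is good by itself, so the platform has to find a close match.

### 1.1 Our Contributions

**Algorithm.** We give an elimination policy whose cost depends on the number of surviving rows and columns. A *focusing* step lets it draw a large submatrix and then search only a small region of the latent space.

**Theory for features with densities.** Theorem 1 shows that the optimal regret is $\min_m\{m+T\psi(m;d)\}$, up to logarithms. Each sampled row and column costs about one unit of regret, although the rewards are noisy.

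**Theory for normalized features.** Theorem 2, our main result, treats a class of distributions that includes Example 2. The regret depends on a new exponent $\gamma\in(0,1]$, which $\psi$ and $\zeta$ do not determine. For $d\ge T$, the rates compare as follows.

| | General rate | Example 1, $r=3$ | Example 2, $r=5$ |
|---|---|---|---|
| Ignoring the structure | $T^{\zeta/(\zeta+1)}$ | $T^{6/7}$ | $T^{2/3}$ |
| BCC's Theorem 4, optimized | $T^{(\zeta+2)/(\zeta+4)}$ | $T^{4/5}$ | $T^{2/3}$ |
| Optimal (this paper) | $T^{\zeta/(\zeta+1+\gamma)}$ | $T^{3/4}$ | $T^{4/7}$ |

**No historical data.** In the setting of Theorem 2, one policy attains the ultra-short and short horizon rates without knowing the feature distributions (Corollary 1).

### 1.2 Related Literature

Bandits with arms drawn from a reservoir go back to Berry et al. (1997). The first row of the table is the rate of Wang et al. (2008) for $\zeta\ge1$. For $K$ independent arms with $\zeta=1$ and a bounded prior density, Bayati et al. (2020) show that the optimal Bayesian regret is $\min\{K,\sqrt T\}$, up to logarithms. Theorem 1 is a two-sided counterpart, and its use of bounded densities follows theirs.

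For low-rank matrices, Katariya et al. (2017) eliminate rows and columns at rank one. Kveton et al. (2017) allow higher rank under strong structural assumptions, and Stojanovic et al. (2023) give gap-dependent bounds. The best worst-case bound we know for incoherent, well-conditioned matrices is $\tilde O(d^{3/4}\sqrt T)$, due to Jedra et al. (2024). Improving such bounds would not give our rates. Even the ideal worst-case bound $\sqrt{mT}$, added to $T\psi(m;d)$, yields only the second row of the table.

Our estimator combines several known ideas:

- anchor rows and columns (Goreinov et al. 1997, Shah et al. 2020);
- linearization around estimated factors (Jun et al. 2019, Jedra et al. 2024);
- elimination with optimal designs (Fedorov 1972, Lattimore and Szepesvári 2020);
- bias removal by sample splitting (Chernozhukov et al. 2018).

Focusing resembles the zooming of Kleinberg et al. (2008). There the locations of the arms are known, whereas here paying to learn them is the main difficulty. Our main lower bound localizes the change of measure of Lai and Robbins (1985) to one row and one column.

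### 1.3 Organization of the Paper

Section 2 sets up the model. Section 3 presents the elimination policy and Theorem 1. Section 4 adds focusing and gives Theorem 2. Proofs are in the appendices.

## 2. Model and Problem

### 2.1 Rewards from Two Reservoirs

Let $P$ and $Q$ be distributions on the unit ball of $\mathbb R^r$. Draw $u_1,\dots,u_d\sim P$ and $v_1,\dots,v_d\sim Q$ independently, and set $B_{ij}=\langle u_i,v_j\rangle$. The learner knows $P$ and $Q$, but not the vectors. A *line* is a row or a column.

**Assumption 1 (Nondegeneracy).** For some $\lambda>0$, both $\mathbb E[uu^\top]$ and $\mathbb E[vv^\top]$ dominate $\lambda I$.

This assumption holds throughout and plays the role of incoherence and conditioning in BCC. Write $M_m=\max_{i,j\le m}B_{ij}$.

**Definition 1 (Subsampling cost).** $\psi(m;d)=\mathbb E[M_d-M_m]$.

### 2.2 The Bandit Problem

In period $t$, the learner pulls an entry $(i_t,j_t)$ and observes $Y_t=B_{i_tj_t}+\xi_t$. The noises $\xi_t$ are independent standard Gaussians. The optimal regret is
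$$\mathcal R(d,T)=\inf_{\text{policies}}\ \mathbb E\sum_{t=1}^T\big(M_d-B_{i_tj_t}\big).$$

Like BCC, we consider horizons that are at most polynomial in $d$. We fix any $\beta>0$ and assume $T_0\le T\le d^\beta$, where $T_0$ is a large constant. There is no upper limit on $d$.

Constants, including those in $\lesssim$ and $\asymp$, depend only on $P$, $Q$ and $\beta$. In particular, the rank is fixed. Tildes hide powers of $\log T$. "With high probability" means with probability $1-O(T^{-2})$, so failures add $O(1)$ to the regret.

## 3. Two-Sided Elimination Algorithm

### 3.1 Description of the Algorithm

The algorithm works on the first $m\le T^2$ rows and columns.

*Anchors.* Let $q\asymp\log T$ be an integer that exceeds a large constant times $\log T$, with $q\le m$. The first $q$ rows and columns are the anchors. Let $U_0,V_0\in\mathbb R^{q\times r}$ have rows $u_i^\top/\sqrt q$ and $v_j^\top/\sqrt q$. Both have norm at most one. By Hoeffding's inequality, with high probability,
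$$U_0^\top U_0\succeq\tfrac\lambda2I,\qquad V_0^\top V_0\succeq\tfrac\lambda2I.\tag{3.1}$$

*Signatures.* The signature of row $i$ is $x_i=V_0u_i=(B_{ij})_{j\le q}/\sqrt q$. The signature of column $j$ is $y_j=U_0v_j$. The matrix $G=U_0V_0^\top$ is the anchor block divided by $q$. All of these can be measured by pulling entries. Under (3.1), the pseudoinverse $H=G^+$ satisfies
$$B_{ij}=x_i^\top Hy_j.$$

*Estimator.* Let $S$ be a set of entries that occupies $n$ lines, and let $h=4^{-\ell}$ be a resolution.

1. Measure the signature of each line of $S$ with $q/h$ pulls per coordinate. Call the results $\hat x_i$ and $\hat y_j$.
2. For $e=(i,j)\in S$, define $\phi_e\in\mathbb R^{nq}$ with one block per line. The block of row $i$ is $\hat y_j$, the block of column $j$ is $\hat x_i$, and the rest are zero. Choose a multiset $\mathcal D$ of at most $2nq$ entries of $S$, and weights $w_{ef}$, such that
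$$\phi_e=\sum_{f\in\mathcal D}w_{ef}\phi_f,\qquad\sum_{f\in\mathcal D}w_{ef}^2\le3\qquad\text{for all }e\in S.\tag{3.2}$$
3. Measure each signature again with $q(1+\deg)/h$ pulls per coordinate, where $\deg$ counts the elements of $\mathcal D$ on that line. Call the results $\tilde x_i$ and $\tilde y_j$.
4. Measure $G$ with $nq$ pulls per entry. Let $\hat H$ be the pseudoinverse of the best rank-$r$ approximation of the result.
5. For each $f\in\mathcal D$, let $\bar Y_f$ be the average of $q/h^2$ pulls of $f$. Output
$$\hat B_e=\chi_e+\sum_{f\in\mathcal D}w_{ef}(\bar Y_f-\chi_f),\qquad\chi_{ij}=(\tilde x_i-\hat x_i)^\top\hat H(\tilde y_j-\hat y_j).$$

**Lemma 1.** *Condition on the past and on latent vectors satisfying (3.1). Steps 1–4 use $O(nq^3/h)$ pulls. Step 5 uses at most $2nq^2/h^2$ pulls, all inside $S$. With probability at least $1-T^{-3}$, every $e\in S$ has $|\hat B_e-B_e|\le h/2$, and every row of $S$ has $\|\hat x_i-x_i\|\le\sqrt h$.*

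Pulls on the anchors may be expensive, but they only need to reach accuracy $\sqrt h$. Accuracy $h$ comes from pulls inside $S$, which are cheap once $S$ is nearly optimal.

> **Algorithm 1 (Two-Sided Elimination).** Input: $m$. Set $S_0=[m]^2$. For $\ell=0,1,\dots$, with $h_\ell=4^{-\ell}$:
>
> 1. If $S_\ell$ is a single entry, commit to it.
> 2. Run the estimator on $S_\ell$ at resolution $h_\ell$.
> 3. Set $S'_\ell=\{e\in S_\ell:\hat B_e\ge\max_{S_\ell}\hat B-2h_\ell\}$.
> 4. Set $S_{\ell+1}=S'_\ell$.

### 3.2 Regret Analysis

Let $b_\ell$ be the best reward in $S_\ell$, and let $n_\ell$ be the number of lines that $S_\ell$ occupies.

**Proposition 1.** *Allow Step 4 to choose any nonempty $S_{\ell+1}\subseteq S'_\ell$. Only phases with $1/h_\ell\le4\sqrt T$ begin. With high probability, the following hold.*

*(a) Every entry of $S_\ell$ with reward at least $b_\ell-h_\ell$ is in $S'_\ell$. All rewards in $S'_\ell$ are at least $b_\ell-3h_\ell$, and all rewards in $S_\ell$ are at least $b_\ell-12h_\ell$.*

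*(b) With the sum on the right running over phases that do not commit,*
$$\sum_{t\le T}\big(\min_\ell b_\ell-B_{i_tj_t}\big)\le\tilde O\Big(\sum_\ell n_\ell/h_\ell\Big).$$

Let $\mu^*$ be the maximum of $\langle u,v\rangle$ over the supports of $P$ and $Q$.

**Assumption 2 (Margin for lines).** There are $c_1,L>0$ such that, for every finite $V\subset\operatorname{supp}Q$ and every interval $I\subseteq[\mu^*-c_1,\mu^*]$,
$$P\{u:\max_{v\in V}\langle u,v\rangle\in I\}\le L|I|.$$
The same holds with the two sides exchanged.

Assumptions 1 and 2 hold whenever $P$ and $Q$ have bounded densities and $\mu^*>0$, whatever the shapes of the supports. To see this, take $c_1=\mu^*/2$. The maximum is positively homogeneous in $u$. Hence, on each radius of the unit ball, the event occupies a length of at most $2|I|/\mu^*$. Integrating in polar coordinates gives the bound.

**Theorem 1.** *Under Assumptions 1 and 2,*
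$$\mathcal R(d,T)=\tilde\Theta\Big(\min_{1\le m\le d}\{m+T\psi(m;d)\}\Big).$$
*Algorithm 1 attains this rate with $m=\max\{m^*,q\}$, where $m^*$ is the minimizer.*

**Example 3.** In Example 1, $1-\langle u,v\rangle$ is comparable to the sum of the distances of $u$ and $v$ from the top corner of the cube. Hence $\zeta=2r$ and $1-\mathbb EM_m\asymp m^{-1/r}$. Theorem 1 gives
$$\mathcal R(d,T)=\tilde\Theta\big(\min\{T^{r/(r+1)},d\}\big).$$

**Remark 1.** Theorem 5 of BCC also states a bound of the form $d^\iota T$, with $\iota<0$ in this example. Our lower bound rules this out when $d$ is sufficiently large relative to $T$. This is why the table uses their Theorem 4.

## 4. Two-Sided Elimination with Focusing

Assumption 2 fails in Example 2, where every row is nearly optimal with a suitable partner. To describe such reservoirs, define
$$\varrho(u,v)=\sqrt{1-\langle u,v\rangle},\qquad K(z,\delta)=\{u:\|u\|\le1,\ \varrho(u,z)\le\delta\}.$$
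For a unit vector $z$, the set $K(z,\delta)$ is a cap of the unit ball.

**Assumption 3 (Regular contact).** There are a number $D>2$ and a compact smooth $k$-dimensional submanifold $\mathcal M$ of the unit sphere (a finite set if $k=0$) such that:

1. $P(K(z,\delta))\asymp Q(K(z,\delta))\asymp\delta^D$ for all $z\in\mathcal M$ and $\delta\le1$;
2. every $u$ in either support lies in $K\big(z,C\sqrt{1-\|u\|}\big)$ for some $z\in\mathcal M$.

Thus $k$ is the dimension of the set of perfect matches, and $D$ measures how rare it is to be near one of them. Necessarily $D\ge k$. Define
$$\zeta=D-\frac k2,\qquad\gamma=\min\Big\{1,\ 2-\frac{k+2}D\Big\}\in(0,1].$$
Appendix C shows that $\mathbb P(B_{11}\ge1-h)\asymp h^\zeta$, so $\zeta$ is the shrinkage rate.

The assumption covers the following cases.

- Example 2 has $D=k=r-1$.
- Example 1 with $r\ge2$ has $k=0$ and $D=2r$.
- Rotation-invariant reservoirs with $r\ge3$ and $\mathbb P(1-\|u\|\le x)\asymp x^a$, $a>0$, have $k=r-1$ and $D=k+2a$. For these, $\gamma<1$ exactly when $a<1$.

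### 4.1 Description of the Focusing Step

We first explain the exponent $\gamma$ informally, in the case $\gamma<1$. In an $m\times m$ submatrix, a cap of radius $\delta=m^{-1/D}$ holds about one row and one column. A row must be located to this accuracy before its possible partners are narrowed to a few, and this costs $\delta^{-2}$. There are $\delta^{-k}$ caps, so screening all $m^2$ pairs costs $\delta^{-k-2}=m^{2-\gamma}$.

One unit of regret therefore screens $m^\gamma$ pairs. Since this yield grows with $m$, searching part of a large submatrix is better than searching all of a small one. The part must be a region of the latent space, so that close pairs are kept together.

> **Algorithm 2 (Focusing).** Input: $m$, a depth $\ell_0$, and a large constant $A$. Set $c_{-1}=0$. Run Algorithm 1, but in each phase $\ell<\ell_0$, skip Step 1 and replace Step 4 as follows.
>
> 1. Let $c_\ell$ be the estimate $\hat x_i$ closest to $c_{\ell-1}$ among the rows of $S'_\ell$.
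> 2. Set $S_{\ell+1}=\{(i,j)\in S'_\ell:\|\hat x_i-c_\ell\|\le A2^{-\ell}\}$.

### 4.2 Regret Analysis under Focusing

Call $\sum_{t\le T}(1-B_{i_tj_t})$ the *shortfall*. Its expectation exceeds the regret by $T\,\mathbb E[1-M_d]$. Define
$$F(T)=\max\Big\{T^{\frac\zeta{\zeta+1+\gamma}},\ \big(T^\zeta/d^\gamma\big)^{\frac1{\zeta+1}}\Big\}.$$
The results of this section use Assumptions 1 and 3.

**Proposition 2.** *Let $n\ge1$ be an integer with $nq\le m\le\min\{2nq,d,T^2\}$. Suppose that $\sigma:=2^{-\ell_0}\ge n^{-1/D}$, and define $\epsilon$ by $n^2\sigma^k\epsilon^{2\zeta}=1$. With high probability, every phase of Algorithm 2 satisfies*
$$b_\ell\ge1-\epsilon^2,\qquad n_\ell=\tilde O\big(1+h_\ell(n+\sigma^kn^{2-\gamma})\big).$$
*Moreover, $n_\ell=\tilde O(1)$ once $h_\ell<\epsilon^2$.*

**Proposition 3.** *For all $d\ge1$ and $T\ge3$, the expected shortfall $R_1$ of every policy satisfies $R_1+\sqrt T\gtrsim F(T)/\log T$.*

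**Theorem 2.** *Let $T_1=d^{(\zeta+1+\gamma)/\zeta}$ and $T_2=d^{2-\gamma+2/\zeta}$, so that $T_1\le T_2$.*

1. *(Ultra-short horizon.) If $T\le T_1$, then $\mathcal R(d,T)=\tilde\Theta\big(T^{\zeta/(\zeta+1+\gamma)}\big)$.*
2. *(Short horizon.) If $T_1\le T\le T_2$, then $\mathcal R(d,T)=\tilde\Theta\big((T^\zeta/d^\gamma)^{1/(\zeta+1)}\big)$.*
3. *(Long horizon.) If $T\ge T_2$, then $\mathcal R(d,T)$ is $\tilde\Omega(d^{2-\gamma})$ and $\tilde O(d^{2-\gamma}+\sqrt T)$. In Example 2, it is $\tilde\Theta(d^{2-\gamma})$.*

*Algorithm 2 attains all the upper bounds.*

**Corollary 1.** *A single policy that knows only $r$, $d$ and $T$ has regret $\tilde O(\mathcal R(d,T))$ for $T\le T_2$, under every pair of reservoirs satisfying Assumptions 1 and 3.*

### 4.3 Implications under Different Horizons

**Example 4.** In Example 2, $\zeta=k/2$ and $\gamma=1-2/k$, which gives the rates in the abstract. At rank five, up to logarithms,
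$$\mathcal R(d,T)\approx\begin{cases}T^{4/7},&T\le d^{7/4},\\ T^{2/3}d^{-1/6},&d^{7/4}\le T\le d^{5/2},\\ d^{3/2},&T\ge d^{5/2}.\end{cases}$$

**Remark 2 ($\psi$ and $\zeta$ do not determine the regret).** Example 1 with $r=1$ and Example 2 with $r=5$ both have $\zeta=2$ and $1-\mathbb EM_m\asymp1/m$. On large catalogs, their optimal regrets are $T^{1/2}$ and $T^{4/7}$.

**Remark 3 (More arms can help).** When $\gamma<1$, the short-horizon regret decreases polynomially in $d$, even though the benchmark $M_d$ improves with $d$. Each row that has been located has more candidate partners in a larger catalog.

**Remark 4 (Oversampling is necessary).** Let $\gamma<1$ and $T\le T_1$. Proposition 3, with $m$ in place of $d$, shows that a rate-optimal policy confined to an $m\times m$ submatrix needs $m=\tilde\Omega(F(T))$. At this size, $T\psi(m;d)=\tilde O(F(T)^{1-(1-\gamma)/\zeta})$, which is polynomially smaller than the regret. So the submatrix must contain entries much better than those the policy typically plays. Choosing $m$ to balance the subsampling cost against the learning cost cannot be optimal here.

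## 5. Conclusion

For features with bounded densities, the subsampling cost alone determines the optimal cold start. For normalized embeddings, the cost of locating a match also matters. It changes the exponent and creates an intermediate regime of horizons.

*Future Directions.* Our bounds are Bayesian and hold at fixed rank, and we have not optimized the logarithms. The term $\sqrt T$ in the long-horizon bound is removed only for Example 2. Theorem 2 also requires the same exponent $D$ on both sides. We do not know the rate when the two exponents differ and Assumption 2 fails.

## Appendix A. Proofs for the Estimator

**Proof of Lemma 1.** The pull counts follow because the degrees sum to $2|\mathcal D|\le4nq$.

*The design.* Work in the span of the $\phi_e$, which has dimension $p\le nq$. For a spanning multiset $\mathcal D$ of size $2p$, let $\Sigma=\sum_{f\in\mathcal D}\phi_f\phi_f^\top$ and $l_e=\phi_e^\top\Sigma^{-1}\phi_e$. Since $\sum_fl_f=p$, some $f\in\mathcal D$ has $l_f\le1/2$. Replacing this $f$ by $e$ multiplies $\det\Sigma$ by
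$$(1-l_f)(1+l_e)+(\phi_e^\top\Sigma^{-1}\phi_f)^2\ge(1+l_e)/2.$$
Make such replacements while some $l_e>3$. Each one at least doubles the determinant, so the process stops. The weights $w_{ef}=\phi_f^\top\Sigma^{-1}\phi_e$ then satisfy (3.2), because $\sum_fw_{ef}^2=l_e$.

*The measurements.* Write
$$\bar x_i=x_i-\hat x_i,\quad\bar y_j=y_j-\hat y_j,\quad\eta_i=\tilde x_i-x_i,\quad\eta'_j=\tilde y_j-y_j.$$
A measurement with $s$ pulls per coordinate has error $N(0,I_q/(sq))$. Its norm is at most $2/\sqrt s$, except with probability $\exp(-q/2)$. So we may assume that all four kinds of vectors have norm at most $2\sqrt{h/q}\le\sqrt h$.

Likewise, the estimate of $G$ has Frobenius error at most $2/\sqrt{nq}$, and truncation to rank $r$ at most doubles the error. By (3.1), the $r$-th singular value of $G$ is at least $\lambda/2$. Wedin (1973) shows that matrices of equal rank satisfy
$$\|X^+-Y^+\|\le2\|X^+\|\,\|Y^+\|\,\|X-Y\|.$$
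Hence $\|\hat H\|\lesssim1$ and $\|\hat H-H\|\lesssim1/\sqrt{nq}$.

*The error.* The quantity
$$B_{ij}-\bar x_i^\top H\bar y_j=x_i^\top H\hat y_j+\hat x_i^\top H\bar y_j$$
is one fixed linear function of $\phi_{ij}$, over all $(i,j)\in S$. Fix $e\in S$. Form the list consisting of $e$, with weight $\omega=1$, and each $f\in\mathcal D$, with weight $\omega=-w_{ef}$. By (3.2), the weighted sum of the displayed quantity over this list is zero. Therefore
$$\hat B_e-B_e=\sum_fw_{ef}(\bar Y_f-B_f)+\sum_{s=(i,j)}\omega_s\Big[\eta_i^\top\hat H(\bar y_j+\eta'_j)+\bar x_i^\top\hat H\eta'_j+\bar x_i^\top(\hat H-H)\bar y_j\Big],$$
where $s$ runs over the list and $\|\omega\|_2\le2$.

The first sum is Gaussian with variance at most $3h^2/q$. It exceeds $h/4$ in absolute value with probability at most $2\exp(-q/96)$.

For the first term in the bracket, condition on everything except the $\eta_i$. These are independent, with covariance $hI/(q^2(1+\deg_i))$. Row $i$ appears at most $1+\deg_i$ times in the list. By Cauchy–Schwarz, the sum of these terms is a centered Gaussian with variance at most
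$$\frac h{q^2}\,\|\omega\|_2^2\,\max_j\|\hat H(\bar y_j+\eta'_j)\|^2\lesssim\frac{h^2}{q^3}.$$
It is therefore $O(h/q)$, except with probability $2\exp(-q/2)$. The second term is handled in the same way, using the $\eta'_j$. The third term sums to at most $\|\omega\|_1\cdot(4h/q)\cdot O(1/\sqrt{nq})=O(h/q)$.

For large $q$, the total error is at most $h/2$. A union bound over $O(T^4)$ events completes the proof. ∎

**Proof of Proposition 1.** A completed phase $\ell$ uses at least $16^\ell$ pulls, which gives the first claim. So there are $O(\log T)$ phases, and with high probability the conclusions of Lemma 1 hold in all of them.

The two claims about $S'_\ell$ follow from $|\hat B_e-B_e|\le h_\ell/2$. For $\ell\ge1$, rewards in $S_\ell$ are at least $b_{\ell-1}-3h_{\ell-1}\ge b_\ell-12h_\ell$. For $\ell=0$, this bound is trivial.

Relative to $\min_\ell b_\ell$, a pull inside $S_\ell$ loses at most $12h_\ell$, and any pull loses at most $2$. A committed pull loses nothing. The pull counts in Lemma 1 now give (b). ∎

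## Appendix B. Proof of Theorem 1

Write $\Phi=\min_m\{m+T\psi(m;d)\}$. Then $1\le\Phi\le\min\{d,1+2T\}$.

### B.1 Upper Bound

The choice $m=\max\{m^*,q\}$ satisfies $m\le\min\{d,T^2\}$. Since $\psi$ is nonincreasing, $m+T\psi(m;d)\le q+\Phi$.

The diagonal entries are independent and $m\ge q$, so $M_m\ge\mu^*-c_1/2$ with high probability. Work on this event and the event of Proposition 1. A best entry $(i^*,j^*)$ of the submatrix is never eliminated, so $b_\ell=M_m$ in every phase.

In a phase that does not commit, $n_\ell\ge3$. Hence $n_\ell$ is at most three times the number of lines of $S_\ell$ other than $i^*$ and $j^*$.

Let $f(u)=\max_{j\le m}\langle u,v_j\rangle$. For a fixed row $i$, let $x=\max_{i'\le m,\,i'\ne i}f(u_{i'})$. If $i\ne i^*$ is a row of $S_\ell$, then $x=M_m\ge\mu^*-c_1/2$ and $f(u_i)\in[x-12h_\ell,x]$.

The vector $u_i$ is independent of $f$ and $x$. If $12h_\ell\le c_1/2$, Assumption 2 shows that this event has probability $O(h_\ell)$. For larger $h_\ell$, that bound is trivial. Columns are symmetric.

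Each phase therefore contributes $O(m)$ to the expectation of $\sum n_\ell/h_\ell$. By Proposition 1, the regret is at most $T\psi(m;d)+\tilde O(m)=\tilde O(\Phi)$. ∎

### B.2 Lower Bound

Unused lines are exchangeable. We may therefore assume that a policy introduces rows in the order $1,2,\dots$, and likewise for columns. Let $\tau$ be the largest index it uses, and let $R$ be its regret.

*Each new line has a cost.* Let $\bar\mu$ be the largest value of $\langle\mathbb Eu,v\rangle$ or $\langle u,\mathbb Ev\rangle$ over the supports. Assumption 2 with $I=\{\mu^*\}$ and compactness give $\bar\mu<\mu^*$. Put $c_0=(\mu^*-\bar\mu)/2$ and $d'=\lfloor d/2\rfloor$.

Given the past, a pull on a new line has expected reward at most $\bar\mu$. While all used indices are at most $d'$, the block $\{i,j>d'\}$ is independent of the past. Since $d$ is large, its maximum has expectation at least $\mu^*-c_0$. It follows that
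$$R\ge c_0\,\mathbb E\min\{\tau,d'\}\ge c_0.$$

*Few lines leave a subsampling cost.* Let $m=\lceil10R/c_0\rceil$ and $m'=m\lceil\log_2T\rceil$. If $m'\ge d'$, then $\Phi\le d\lesssim R\log T$ and we are done. Otherwise, Markov's inequality gives $\mathbb P(\tau>m)\le0.1$.

Let $x_0$ be a median of $M_m$. The event $\{\tau\le m,\ M_m\le x_0\}$ has probability at least $0.4$. It is independent of $M'=\max_{i,j>m}B_{ij}$, and on it every pull loses at least $(M'-x_0)_+$.

The position of a best entry of $B$, with ties broken at random, is uniform and independent of $M_d$. It lies in the block $\{i,j>m\}$ with probability at least $1/4$. Thus
$$R\ge0.4\,T\,\mathbb E(M'-x_0)_+\ge0.1\,T\,\mathbb E(M_d-x_0)_+.$$

Finally, the first $m'$ rows and columns contain $\lceil\log_2T\rceil$ independent $m\times m$ blocks. So $\mathbb P(M_{m'}<x_0)\le1/T$, and $\psi(m';d)\le\mathbb E(M_d-x_0)_++2/T$. We conclude that $\Phi\le m'+10R+2\lesssim R\log T$. ∎

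## Appendix C. Geometry of the Reservoirs

We use the lifting of Bachrach et al. (2014). Given three vectors in the unit ball, append to each a private coordinate that makes it a unit vector. The distances between the lifts are $\sqrt2\varrho$. Hence $\varrho$ satisfies the triangle inequality, and
$$\|u-v\|\le\sqrt2\,\varrho(u,v),\qquad1-\|u\|\le\varrho(u,v)^2.\tag{C.1}$$

On $\mathcal M$, $\varrho$ is a multiple of the Euclidean distance. So for $z\in\mathcal M$ and $\delta\le\sigma$, a maximal $\delta$-separated subset of $\mathcal M\cap K(z,\sigma)$ has $O((\sigma/\delta)^k)$ points. It has $\asymp(\sigma/\delta)^k$ points if $\sigma\le1$.

**Lemma 2.** *Let $z\in\mathcal M$ and $0<\delta\le\sigma$. The following hold, also with the sides exchanged.*

*(a) $P\{u\in K(z,\sigma):1-\|u\|\le\delta^2\}\lesssim\sigma^k\delta^{D-k}$.*

*(b) $P\{u:\varrho(u,v)\le\delta\}\lesssim\delta^D$ for every $v$ in the unit ball.*

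*(c) $(P\otimes Q)\{u\in K(z,\sigma),\ \varrho(u,v)\le\delta\}\lesssim\sigma^k\delta^{2\zeta}$.*

*(d) Suppose that $\sigma\le1$ and $n^2\sigma^k\delta^{2\zeta}\ge1$. With probability at least a positive constant, $n$ rows and $n$ columns contain a pair with $u\in K(z,2\sigma)$ and $\varrho(u,v)\le\delta$.*

**Proof.** By Assumption 3, the support points in (a) are covered by $O((\sigma/\delta)^k)$ caps of radius $O(\delta)$ centered on $\mathcal M$. If the set in (b) meets the support, then by (C.1) it lies in one such cap. Part (c) follows from (C.1), part (a), and part (b) for $Q$.

For (d), choose $J\asymp(\sigma/\delta)^k$ disjoint caps of radius $\delta/2$ centered on $\mathcal M\cap K(z,\sigma)$. Let $X$ count those that contain both a row and a column. Then $\mathbb EX\asymp J\min\{1,n\delta^D\}^2\gtrsim1$.

For each side, the events that two disjoint caps are occupied are negatively correlated, and the two sides are independent. Hence $\mathbb EX^2\le\mathbb EX+(\mathbb EX)^2$, which gives $\mathbb P(X>0)\gtrsim1$. ∎

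Part (c) and the disjoint caps in (d) show that $\mathbb P(B_{11}\ge1-h)\asymp h^\zeta$.

Next, apply (d) with $\sigma=1$ to disjoint groups of $\lceil\delta^{-\zeta}\rceil$ rows and columns. This gives $\mathbb P(1-M_d>\delta^2)\lesssim\exp(-cd\delta^\zeta)$ for $\delta\le1$. Integrating, for every $d\ge1$,
$$\mathbb E[1-M_d]\lesssim d^{-2/\zeta}.\tag{C.2}$$

We also record four consequences of $D>2$ and $D\ge k$:
$$\zeta>1,\qquad\gamma\le\frac{2(\zeta-1)}D<\zeta-1,\qquad1-\gamma\le\frac kD,\qquad D(2-\gamma)\ge k+2.\tag{C.3}$$
The second implies that $F(T)\ge T^{1/2+c}$ for some constant $c>0$.

## Appendix D. Upper Bounds for Section 4

**Proof of Proposition 2.** Write $\delta_\ell=2^{-\ell}$. The condition $\sigma\ge n^{-1/D}$ gives $T^{-2}\le\epsilon\le n^{-1/D}\le\sigma$. Work on the event that (3.1) and the conclusions of Lemma 1 hold in all phases.

Call $(i,j)$ a *match near* $z$ if $\varrho(u_i,z)\le3\sigma$ and $\varrho(u_i,v_j)\le\epsilon$. Apply Lemma 2(d) to $q$ disjoint groups of lines, at each point of a $\sigma$-net of $\mathcal M$. With high probability, there is then a match near every $z\in\mathcal M$. Since $b_\ell\le1$, Step 3 never removes a match in a phase $\ell<\ell_0$.

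*Step 1: focusing keeps a match.* We prove three statements by induction over $\ell<\ell_0$, with constants $C_1$ and $C_2$ that do not depend on $A$.

- (i) Some $z_\ell\in\mathcal M$ has $\|c_\ell-V_0z_\ell\|\le C_1\delta_\ell$.
- (ii) $\|c_\ell-c_{\ell-1}\|\le C_2\delta_\ell$.
- (iii) Every match near $z_\ell$ belongs to $S_{\ell+1}$.

The set $S'_\ell$ contains a match. This is clear for $\ell=0$, and otherwise follows from (iii) for $\ell-1$. So every reward in $S'_\ell$ is at least $1-\epsilon^2-3h_\ell\ge1-4h_\ell$. By (C.1) and Assumption 3, the row that defines $c_\ell$ is within $O(\delta_\ell)$ of $\mathcal M$. Its signature is estimated to within $\delta_\ell$, which proves (i).

Statement (ii) is trivial for $\ell=0$. For $\ell\ge1$, the row of a match near $z_{\ell-1}$ is a candidate in the choice of $c_\ell$. Its estimate is within $\delta_\ell+3\sqrt2\sigma+C_1\delta_{\ell-1}$ of $c_{\ell-1}$, which proves (ii).

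For (iii), let $i$ be the row of a match near $z_\ell$. For every $s\le\ell$,
$$\|x_i-c_s\|\le3\sqrt2\sigma+C_1\delta_\ell+C_2\sum_{s<t\le\ell}\delta_t\le(5+C_1+C_2)\delta_s.$$
If $A\ge6+C_1+C_2$, this row passes the focusing test in every phase $s\le\ell$. This proves (iii).

From phase $\ell_0$ on, the best remaining entry is never removed. Hence $b_\ell\ge1-\epsilon^2$ in all phases.

*Step 2: the remaining entries lie in one cap.* Fix a phase $\ell$, and put $\delta=\max\{\delta_\ell,\epsilon\}$ and $\sigma'=\max\{\delta_\ell,\sigma\}$. By Proposition 1, each $(i,j)\in S_\ell$ has $\varrho(u_i,v_j)^2\le13\delta^2$.

We claim that all these $u_i$ and $v_j$ lie in a single cap $K(z,C\sigma')$ with $z\in\mathcal M$. This is trivial if $\sigma'=1$. Otherwise, the last focusing test, statement (i) and (3.1) give $\|u_i-z\|\lesssim\sigma'$ for a common $z\in\mathcal M$. Then
$$2\varrho(u_i,z)^2=\|u_i-z\|^2+1-\|u_i\|^2\lesssim\sigma'^2.$$
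The columns follow by the triangle inequality. After enlarging $C$, we may take $z$ from a fixed $\sigma'$-net of $\mathcal M$.

*Step 3: counting lines.* Fix a net point $z$, and put $x=n\delta^D$ and $X=(\sigma'/\delta)^kx$. By Lemma 2(a) and Chernoff's bound, $\tilde O(1+X)$ lines lie in $K(z,C\sigma')$ and have norm at least $1-13\delta^2$.

Now condition on the columns. By Lemma 2(b) and Chernoff's bound, $\tilde O(1+(1+X)x)$ rows are within $\varrho$-distance $4\delta$ of one of the columns just counted. The same holds with the sides exchanged. A union bound over phases and net points gives, with high probability,
$$n_\ell=\tilde O\big(1+X\min\{1,x\}\big).$$

There are three cases.

- If $\delta_\ell\ge\sigma$, then $X=n\delta_\ell^D\le nh_\ell$.
- If $\epsilon\le\delta_\ell<\sigma$, then (C.3) gives $X\min\{1,x\}\le Xx^{1-\gamma}=\sigma^kn^{2-\gamma}\delta_\ell^{D(2-\gamma)-k}\le\sigma^kn^{2-\gamma}h_\ell$.
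- If $\delta_\ell<\epsilon$, then $Xx=n^2\sigma^k\epsilon^{2\zeta}=1$. ∎

**Proof of the upper bounds in Theorem 2.** By Propositions 1 and 2, with high probability,
$$\sum_t\big(\min_\ell b_\ell-B_{i_tj_t}\big)\le\tilde O\big(n+\sigma^kn^{2-\gamma}+\sqrt T\big).\tag{D.1}$$

*Horizons $T\le T_2$.* Let $n_*=\min\{d,T^{\zeta/(\zeta+1+\gamma)}\}$ and $F=F(T)$. Then $F^{\zeta+1}n_*^\gamma=T^\zeta$. Since $F(T_1)=d$ and $F(T_2)=d^{2-\gamma}$, we also have $n_*\le F\le n_*^{2-\gamma}$.

Let $n$ be the largest power of two not exceeding $n_*/q$, and let $m=nq$. Let $\sigma$ be the smallest power of $1/2$ in $[n^{-1/D},1]$ with $\sigma^k\ge Fn_*^{\gamma-2}$. By (C.3), $n_*^{-k/D}\le n_*^{\gamma-1}\le Fn_*^{\gamma-2}$. Hence $\sigma^k=\tilde\Theta(Fn_*^{\gamma-2})$.

The right side of (D.1) is then $\tilde O(F)$. Also,
$$T\epsilon^2=T(n^2\sigma^k)^{-1/\zeta}=\tilde O\big(T(Fn_*^\gamma)^{-1/\zeta}\big)=\tilde O(F).$$
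So with high probability the shortfall is $\tilde O(F)$. This proves the upper bounds in parts 1 and 2.

*Horizons $T\ge T_2$.* Here $d\le T$. Take $m=d$, $\ell_0=0$ and $n=\lfloor d/q\rfloor$. Then $b_\ell=M_d$ in every phase, and (D.1) bounds the regret by $\tilde O(d^{2-\gamma}+\sqrt T)$.

It remains to remove $\sqrt T$ in Example 2. There $\epsilon^{-2}=n^{4/k}\le d^{2-\gamma}$, so the phases with $h_\ell\ge\epsilon^2$ cost $\tilde O(d^{2-\gamma})$ in total.

A later phase costs $\tilde O(1/h_\ell)$. It has a cost only if two distinct entries are both at least $1-13\epsilon^2$ and differ by at most $12h_\ell$. The second entry has a line that it does not share with the first. Given all other lines, one minus its reward has density $O(x^{k/2-1})$ at $x$. The probability that two such entries exist is therefore at most
$$O\big(d^4\cdot\epsilon^k\cdot\epsilon^{k-2}h_\ell\big)=\tilde O(h_\ell/\epsilon^2).$$
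So each later phase has expected cost $\tilde O(\epsilon^{-2})=\tilde O(d^{2-\gamma})$. ∎

**Proof of Corollary 1.** As in Zhu and Nowak (2020), adaptation is possible because the best possible reward is known.

List the $O(\log^4T)$ configurations $(m,q,A,2^{\ell_0})$ whose entries are powers of two, at most $T$, with $q\le m\le d$. For $N=1,2,4,\dots$, run each configuration afresh. Stop a run as soon as its observed sum $\sum(1-Y_t)$ exceeds $N$.

With high probability, the noise summed over any interval of periods is $O(\sqrt{T\log T})$. Each run then has shortfall at most $N+\tilde O(\sqrt T)$.

By the preceding proof, one listed configuration has shortfall $\tilde O(F(T))$ over $T$ periods, with high probability. That configuration is not stopped once $N$ reaches a threshold of order $\tilde O(F(T))$. The total shortfall is therefore $\tilde O(F(T))$, and Theorem 2 completes the proof. ∎

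## Appendix E. Lower Bounds for Section 4

### E.1 Proof of Proposition 3

As in Appendix B.2, assume that lines are introduced in order, and let $\tau$ be the largest index used. Write $\Delta_e=1-B_e\ge0$ and $N=R_1+\sqrt T\le3T$.

Neither reservoir is a point mass on the sphere, so $c_0=1-\max\{\|\mathbb Eu\|,\|\mathbb Ev\|\}$ is positive. A pull on a new line has expected shortfall at least $c_0$, which gives $\mathbb E\tau\le N/c_0$. Set
$$m=\min\{d,\lceil8N/c_0\rceil\},\qquad h=8N/T,$$
and note that $Nh\ge8$.

Let $p_{ij}$ be the fraction of periods spent on entry $(i,j)$. Two applications of Markov's inequality give
$$\sum_{i,j\le m}\mathbb E\big[p_{ij}\mathbf 1\{\Delta_{ij}\le h\}\big]\ge\tfrac34.\tag{E.1}$$

We will show that
$$Nm^\gamma h^\zeta\gtrsim1/\log^2T.\tag{E.2}$$
This says that $N^{\zeta+1}m^\gamma\gtrsim T^\zeta/\log^2T$. The proposition then follows from $m\lesssim N$ and $m\le d$.

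If $\gamma=1$, then (E.1) gives $1\lesssim m^2h^\zeta\lesssim Nmh^\zeta$, which proves (E.2).

So let $\gamma<1$, and put $\delta=m^{-1/D}$. Then $m^\gamma=\delta^{2-2\zeta}$, and the left side of (E.2) equals $N\delta^2(h/\delta^2)^\zeta$. If $h\ge\delta^2$, this is at least $Nh\ge8$. We may therefore assume that $h<\delta^2$.

Let $\mathcal Z$ be a maximal $\delta$-separated subset of $\mathcal M$. For $z\in\mathcal Z$, let $K_z=K(z,C_0\delta)$, where $C_0$ is a large constant. By Appendix C:

- each cap has mass $\asymp\delta^D=1/m$ under both reservoirs;
- each point lies in $O(1)$ caps;
- each entry with $\Delta_{ij}\le h$ has $u_i$ and $v_j$ in a common cap.

Let $R_{ij}$ be the total shortfall of the pulls in row $i$ or column $j$. The next lemma says that a policy can favor a rare pair in a cap only by also paying about $\delta^{-2}$ for typical pairs in that cap.

**Lemma 3.** *Fix $i,j\le m$ and $z\in\mathcal Z$, and condition on all latent vectors except $u_i$ and $v_j$. Let $\pi$ be $P\otimes Q$ conditioned on $K_z^2$. Write $\mathbb E_a$ for expectation when $(u_i,v_j)=a$, and $\bar{\mathbb E}=\int\mathbb E_a\,d\pi(a)$. Then every $a\in K_z^2$ satisfies*
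$$\mathbb E_ap_{ij}\lesssim\bar{\mathbb E}p_{ij}+\delta^2\log T\cdot\bar{\mathbb E}R_{ij}+T^{-5}.$$

**Proof.** Let $\mathcal C$ be the set of entries in row $i$ or column $j$. Write $\Delta_e(b)$ for the value of $\Delta_e$ when $(u_i,v_j)=b$. Define $w_e=\int\Delta_e(b)\,d\pi(b)$ for $e\in\mathcal C$, and $w_e=0$ otherwise.

*Information per unit of shortfall.* Let $e\in\mathcal C$. By Lemma 2(b), $\pi\{\Delta_e\le c^2\delta^2\}\lesssim c^D$. This is below $1/2$ for a small constant $c$, so $w_e\gtrsim\delta^2$.

For $a,b\in K_z^2$, the triangle inequality for $\varrho$ gives
$$\big|\sqrt{\Delta_e(a)}-\sqrt{\Delta_e(b)}\big|\le4C_0\delta.$$
Thus $\Delta_e(a)\le2\Delta_e(b)+O(\delta^2)$. Averaging over $b$ gives $\Delta_e(a)\lesssim w_e$ for every $a\in K_z^2$. Factoring a difference of squares, we obtain
$$\big(\Delta_e(a)-\Delta_e(b)\big)^2\lesssim\delta^2w_e.\tag{E.3}$$
For $e\notin\mathcal C$, both sides vanish.

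*Change of measure.* Let $e_t=(i_t,j_t)$ and $W_t=\sum_{s\le t}w_{e_s}$. Put $\theta=c'/(\delta^2\log T)$ for a small constant $c'$. Let $\nu$ be the first $t$ with $W_t>\theta$, or $\nu=T$ if there is none. This stopping rule does not depend on $(u_i,v_j)$.

The actions $e_1,\dots,e_\nu$ depend only on the rewards before period $\nu$ and on the policy's own randomness. Under $a$, the log-likelihood ratio of these rewards against $b$ is
$$\sum_{t<\nu}\big(g_t\xi_t+g_t^2/2\big),\qquad g_t=\Delta_{e_t}(b)-\Delta_{e_t}(a).$$
The coefficients $g_t\mathbf 1\{t<\nu\}$ are predictable. By (E.3), $\sum_{t<\nu}g_t^2\le V$ for some $V=O(\delta^2\theta)$. For small $c'$, we have $V\le1$, and the log-likelihood ratio exceeds $1$ with probability at most $\exp(-1/(8V))\le T^{-8}$.

Consequently, every function $\Psi$ of $(e_1,\dots,e_\nu)$ with values in $[0,1]$ satisfies
$$\mathbb E_a\Psi\le3\,\mathbb E_b\Psi+T^{-8}.\tag{E.4}$$

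*Two applications.* First take $\Psi=p_{ij}\mathbf 1\{W_T\le\theta\}$, which is such a function. Averaging (E.4) over $b\sim\pi$ gives
$$\mathbb E_a\big[p_{ij}\mathbf 1\{W_T\le\theta\}\big]\le3\,\bar{\mathbb E}p_{ij}+T^{-8}.$$

Next, for each $b$, take
$$\Psi_b=\frac1{2T}\sum_{t\le\nu}\Delta_{e_t}(b)\mathbf 1\{e_t\in\mathcal C\}.$$
We have $2T\,\mathbb E_b\Psi_b\le\mathbb E_bR_{ij}$ and $2T\int\Psi_b\,d\pi(b)=W_\nu$. Averaging (E.4) over $b$ gives $\mathbb E_aW_\nu\le3\,\bar{\mathbb E}R_{ij}+2T^{-7}$. By Markov's inequality,
$$\mathbb P_a(W_T>\theta)\le\frac{\mathbb E_aW_\nu}\theta\lesssim\delta^2\log T\cdot\bar{\mathbb E}R_{ij}+T^{-5}.$$
Adding the two bounds proves the lemma. ∎

We now sum Lemma 3 over all pairs and caps. Let $I_{ijz}=\mathbf 1\{u_i,v_j\in K_z\}$. By Lemma 2(c),
$$\pi\{\Delta_{ij}\le h\}\lesssim\delta^kh^\zeta/\delta^{2D}=(h/\delta^2)^\zeta.$$
Integrate Lemma 3 over the pairs $a$ with $\Delta_{ij}(a)\le h$, and sum over $i,j\le m$ and $z\in\mathcal Z$. By (E.1),
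$$\tfrac34\lesssim(h/\delta^2)^\zeta\ \mathbb E\sum_{i,j,z}I_{ijz}\big(p_{ij}+\delta^2\log T\cdot R_{ij}+T^{-5}\big).$$

We have $\sum_zI_{ijz}\lesssim1$, $\sum p_{ij}\le1$ and $m\lesssim T$. So the first and third terms contribute $O(1)$ to the expectation.

For the middle term, there are $O(\delta^{-k})=O(m)$ caps, and each holds $O(1)$ of the first $m$ rows and columns on average. By Chernoff's bound, with probability at least $1-T^{-5}$, each holds $O(\log T)$ of them. On this event, each pull is counted $O(\log T)$ times in $\sum I_{ijz}R_{ij}$. Off this event, the sum is $O(T^3)$. Hence $\mathbb E\sum I_{ijz}R_{ij}\lesssim N\log T$, and
$$1\lesssim(h/\delta^2)^\zeta\big(1+N\delta^2\log^2T\big).$$
Since $N\delta^2>Nh\ge8$, this proves (E.2). ∎

### E.2 Proof of the Lower Bounds in Theorem 2

We pass from shortfall to regret. For $3\le T'\le T$, Proposition 3 and (C.2) give
$$\mathcal R(d,T')\ge\frac{cF(T')}{\log T}-\sqrt{T'}-CT'd^{-2/\zeta}.\tag{E.5}$$
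By the definitions of $F$ and $T_2$,
$$T'd^{-2/\zeta}\le(T'/T_2)^{1/(\zeta+1)}F(T').$$

Take $T'=\min\{T,\lfloor T_2/(C'\log T)^{\zeta+1}\rfloor\}$ for a large constant $C'$. The last term of (E.5) is then at most a quarter of the first.

Since $T_2\ge d\ge T^{1/\beta}$, the horizon $T'$ is at least a fixed positive power of $T$. By the bound on $F$ after (C.3), the term $\sqrt{T'}$ is also at most a quarter of the first.

Finally, $\mathcal R(d,\cdot)$ is nondecreasing and $F(t)/t$ is decreasing. Therefore
$$\mathcal R(d,T)\ge\mathcal R(d,T')=\tilde\Omega\big(F(\min\{T,T_2\})\big).$$
Since $F(T_2)=d^{2-\gamma}$, this gives the lower bound in all three regimes. ∎
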